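# Long Cycles in Liquid Democracy: Equilibria Beyond Mutual Acceptance

Claude

*Autonomous unpublished manuscript*

## Abstract

Brill et al. recently showed that strategic voters in liquid democracy form delegation cycles: if acceptance is mutual and participation is uncertain, every non-trivial component of an equilibrium contains one. We weaken the assumption of mutual acceptance and determine how long the cycles are. Consider $n$ voters on the unit interval, with voting probabilities and tolerances in fixed compact subsets of $(0,1)$ and $(0,\infty)$. If the voters are evenly spread and $n$ is large, then a pure Nash equilibrium exists, and in every such equilibrium every component has a cycle of length $\Theta(\log n)$. For arbitrary positions, every pure equilibrium loses $O(\log n)$ votes in expectation, and its welfare is within an additive $O(\log n)$ of the optimum. These two bounds are tight, and the previous welfare bound was linear in $n$.

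## 1 Introduction

In liquid democracy, a voter who does not cast a ballot can hand it to another voter, who may hand it on in turn. On platforms such as LiquidFeedback, a delegation is a standing instruction that is suspended whenever its author votes [Behrens et al., 2014]. A delegation cycle then works as insurance, because its ballots are lost only if all of its members abstain at once.

Brill et al. [2026] formalized this idea in the *default delegation model*. Voters lie on a line, participate at random, and want to be represented by someone nearby. Each voter *accepts* those within a personal tolerance radius. The central result of that paper, which we call the *cycle theorem*, concerns instances in which acceptance is mutual and no voting probability equals $0$ or $1$. It states that, in every Nash equilibrium, every weakly connected component with more than one vertex has exactly one cycle [Brill et al., 2026, Theorem 5].

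Two questions remain, both raised by Brill et al. and studied by them experimentally. The first is what happens without mutual acceptance. That assumption fails as soon as the distance between two voters lies strictly between their tolerances. The second is how long the cycles are. Length determines what the insurance is worth: an electorate split into cycles of length two satisfies the conclusion of the cycle theorem, yet loses a constant fraction of its votes.

We address both questions. A constant number of suitable close neighbors can take the place of mutual acceptance. In large, evenly spread electorates with bounded parameters, every equilibrium cycle has logarithmic length.

### 1.1 Related Work

**The Role of Cyclic Delegations.** When voting and delegating are exclusive options, a cycle makes its members abstain [Christoff and Grossi, 2017]. For suspendible delegations, Grossi et al. [2026] study voting power in a given delegation graph. The closest work to ours is that of Brill et al. [2026], whose model we use unchanged. To our knowledge, theirs are the strongest previous results on its equilibria. We reuse two of their ideas. One is to let a voter deviate to someone whose delegation enters the same cycle or self-loop, as in the proofs of their Theorems 5 and 8. The other is that a path serves a voter best when it is sorted by distance.

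**One-Dimensional Spatial Models.** Escoffier et al. [2020] study delegation games with single-peaked and distance-based preferences. If everyone simply delegates to their closest voter, the result is a nearest-neighbor graph, whose cycles have length two in the absence of ties [Eppstein et al., 1997]. Our results show that a fixed positive chance of abstention changes this in large electorates. Our welfare bound uses a packing argument over scales, in the spirit of the analysis of the nearest-neighbor tour by Rosenkrantz et al. [1977].

**Strategic Delegation Behavior.** Bloembergen et al. [2019] and Noel et al. [2021] analyze the existence and quality of equilibria in other delegation games. In those games, a delegation replaces the voter's own ballot and is not a fallback.

### 1.2 Our Contribution

All equilibria are pure and no voter is deterministic. In asymptotic statements, voting probabilities and tolerances lie in fixed compact subsets of $(0,1)$ and $(0,\infty)$, unless stated otherwise.

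**Existence of Nash Equilibria.** In Section 3, we show that every sufficiently large, evenly spread instance has an equilibrium, which can be found in polynomial time.

**Structure of Nash Equilibria.** Section 4 contains our main results. We first prove the cycle theorem under a strictly weaker hypothesis (Theorem 2). We then bound the length of every equilibrium cycle from below in terms of the density of the voters (Theorem 3), and from above in terms of their minimum distance (Theorem 4). For large, evenly spread instances, every component of every equilibrium therefore has a cycle of length $\Theta(\log n)$ (Theorem 5). The leading constant of the lower bound is optimal when voting probabilities are equal. The structural conclusion also holds with high probability for uniformly random positions, although we do not prove that equilibria exist there.

**Quality of Nash Equilibria.** In Section 5, positions are arbitrary. We show that the expected number of lost votes and the additive Price of Anarchy are $O(\log n)$, and that both bounds are tight.

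The proofs are collected in the Appendix.

## 2 The Default Delegation Model

We recall the model of Brill et al. [2026] and add some terminology.

**Instances.** The voters are $V=\{1,\dots,n\}$, with $n\ge2$ and positions $0\le x_1<\dots<x_n\le1$. Let $\operatorname{dist}(i,j)=|x_i-x_j|$. Voter $i$ has a tolerance $\tau_i\ge0$ and *accepts* $j$ if $\operatorname{dist}(i,j)\le\tau_i$. As in the original model, instances are in general position, so $\operatorname{dist}(i,j)\ne\tau_i$ for $j\neq i$. Voter $i$ casts a ballot with probability $p_i$, independently of the others. Throughout, $0<p_i<1$, and we write $q_i=1-p_i$.

**Default Delegations.** A profile $\boldsymbol d$ assigns a delegate $d(i)\in V$ to each voter $i$. The graph $G_{\boldsymbol d}$ has the edges $(i,d(i))$. By *component* we mean a weakly connected component. Each component contains exactly one closed path, which is either a self-loop or a *cycle* with at least two vertices. We call its vertex set $C$ the *terminal set* of the component. The *failure probability* of $C$ is
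$$Q(C)=\prod_{i\in C}q_i .$$

**Voter Utility.** Let $\pi(i)$ be the sequence of voters obtained by starting at $i$ and following $\boldsymbol d$ until just before a voter repeats. The first casting voter on $\pi(i)$ is the *ultimate delegate* of $i$. If this is $j$, then $i$ receives $\tau_i-\operatorname{dist}(i,j)$, which may be negative. If there is no such voter, the vote of $i$ is *lost* and $i$ receives $0$. The expected payoff is $u_i(\boldsymbol d)$, and the social welfare is $SW(\boldsymbol d)=\sum_iu_i(\boldsymbol d)$. A profile is a *Nash equilibrium* (NE) if no voter gains by changing their own delegate.

**Parameter Bounds.** We are given bounds $0<p_{\min}\le p_i\le p_{\max}<1$ and $\tau_{\min}\le\tau_i\le\tau_{\max}$. Every statement involving $\tau_{\min}$ assumes that it is positive. We speak of *fixed bounds* when these four numbers are positive constants independent of $n$. We abbreviate
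$$p=p_{\min},\qquad q=1-p,\qquad M=\max\{1,\tau_{\max}\},\qquad \kappa=1+\Big\lfloor\frac3p\ln\frac{\tau_{\max}}{\tau_{\min}}\Big\rfloor .$$

**Gaps and Density.** Let $g_{\min}=\min_i(x_{i+1}-x_i)$. Let $g_{\max}$ be the largest of the numbers $x_1$, $1-x_n$, and $x_{i+1}-x_i$ for $i<n$. An instance is *$\Gamma$-evenly spread* if $g_{\max}\le\Gamma g_{\min}$. For fixed $\Gamma$, both quantities are then $\Theta(1/n)$.

**Definition 1.** Let $0<\alpha<1$ and $r>0$. An *$\alpha$-group* is a non-empty set $S$ of voters whose voting probabilities are at least $\alpha$, and whose tolerances are positive and differ by a factor of at most $1+\alpha/2$. Let $\tau_S$ be the largest tolerance in $S$. A point $z$ is *$(\alpha,r)$-covered* if some interval of length $r$ contains both $z$ and an $\alpha$-group $S$ with
$$|S|\ge1+\frac4\alpha\ln\frac{\tau_S}{r}.$$
An instance is *$r$-dense* if every point of $[0,1]$ is $(p,r)$-covered.

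Since $\ln(1+p/2)\ge p/3$, the set $V$ can be partitioned into at most $\kappa$ many $p$-groups.

**Example 1.** Let $n$ be large and even, let $x_i=i/(n+1)$ and $p_i=1/2$, and let the tolerances alternate between $1/4$ and $1/2$. This instance is $1$-evenly spread. Two voters of opposite parity at distance about $3/8$ violate mutual acceptance, so the cycle theorem does not apply.

## 3 Existence of Nash Equilibria

Brill et al. [2026, Theorems 1 and 2] prove that equilibria exist for deterministic instances, for two voters, and for three voters under mutual acceptance. They also show that equilibria can fail to exist in general. Before describing the equilibria of large electorates, we therefore show that there are some.

**Theorem 1.** *For fixed bounds, there is a constant $a>0$ such that every instance with*
$$\frac{g_{\max}}{g_{\min}}\le a\ln\frac1{g_{\max}}$$
*has a Nash equilibrium that is computable in polynomial time. Its delegation graph is connected and has a cycle $C$ with*
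$$|C|\le2+\frac{\ln(\tau_{\max}/g_{\min})}{\ln(1/q)} .$$

In this equilibrium, the rightmost voter plays a best response and all other voters delegate to their right neighbor.

## 4 Structure of Nash Equilibria

We begin with the presence of cycles. Call voter $i$ *reciprocal* if $i$ accepts everyone who accepts $i$. Call $i$ *surrounded* if $x_i$ is $(\alpha,r)$-covered for some $\alpha$ and $r$ with $6r<\alpha^2\tau_i$.

**Theorem 2.** *Let $\boldsymbol d$ be a Nash equilibrium. No surrounded voter has a self-loop. If every voter is reciprocal or surrounded, then every component of $G_{\boldsymbol d}$ with more than one vertex has exactly one cycle.*

Mutual acceptance means that all voters are reciprocal, so the cycle theorem is a special case. For fixed bounds, a voter is surrounded as soon as a large enough constant number of voters lie within a small enough constant distance.

Density does more than exclude self-loops. It forces every cycle to be reliable, and hence long.

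**Theorem 3.** *In every Nash equilibrium of an $r$-dense instance, every terminal set $C$ satisfies*
$$Q(C)\le\frac{30\,r}{p\,\tau_{\min}},\qquad\text{and hence}\qquad |C|\ge\frac{\ln\big(p\,\tau_{\min}/(30r)\big)}{\ln\big(1/(1-p_{\max})\big)} .$$

The bound on $Q(C)$ is tight up to an absolute constant (Theorem 9). The proof first finds a reliable delegation path near every point. A member of an unreliable cycle may be unable to use such a path, because it can lead straight back to that member. We therefore consider two voters with the same delegate, one on the cycle and one outside it. At a suitable point between them, the reliable path is profitable for at least one of the two.

Cycles also cannot be too long. The next bound needs neither density nor a lower bound on the tolerances.

**Theorem 4.** *In every Nash equilibrium, every cycle $C$ satisfies*
$$|C|\le\frac{22}{p^2}\Big\lceil\frac1p\ln\frac{5M}{g_{\min}}\Big\rceil .$$

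Together, these results determine the order of the cycle length.

**Theorem 5 (Main Theorem).** *Consider fixed bounds and a fixed $\Gamma\geq1$. For all sufficiently large $n$, every $\Gamma$-evenly spread instance with $n$ voters has the following properties.*

1. *It admits a Nash equilibrium.*
2. *In every Nash equilibrium, every component has exactly one cycle $C$, and*
$$(1-o(1))\,\frac{\ln n}{\ln\big(1/(1-p_{\max})\big)}\le|C|\le O(\ln n).$$
3. *If $p_{\min}=p_{\max}$, some Nash equilibrium attains the lower bound up to a factor $1+o(1)$.*

*If the positions are instead drawn independently and uniformly from $[0,1]$, then with probability $1-o(1)$, property 2 holds for all voting probabilities and tolerances within the bounds.*

**Example 1 Continued.** This instance has an equilibrium whose cycle has length $(1+o(1))\log_2n$. In every equilibrium, each component has a cycle of length at least $(1-o(1))\log_2n$.

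The experiments of Brill et al. on equilibrium structure draw all parameters uniformly from $[0,1]$, up to rounding. There are then no fixed bounds. Our arguments still apply to the unrounded distribution, since they need only a well-behaved subset of the voters.

**Corollary 6.** *Draw all positions, voting probabilities, and tolerances independently and uniformly from $[0,1]$. With probability $1-o(1)$, in every Nash equilibrium only $O(\log n)$ components have no cycle, and every cycle $C$ satisfies $Q(C)\cdot\min_{i\in C}\tau_i=O(\log n/n)$.*

Without density, unreliable terminal sets can occur, but their number has a bound independent of $n$.

**Proposition 7.** *For every Nash equilibrium and every $\theta>0$, at most $\kappa\big(1+2/(p\,\tau_{\min}\theta)\big)$ terminal sets have failure probability at least $\theta$.*

## 5 Quality of Nash Equilibria

For an instance that has an equilibrium, the *Price of Anarchy* $\mathit{PoA}$ is the ratio of the optimal social welfare to the lowest social welfare of an equilibrium. The additive version $\mathit{PoA}^+$ is their difference. Brill et al. [2026, Theorem 11] prove that $\mathit{PoA}\le1/p$ and $\mathit{PoA}^+\le(1-p)\sum_i\tau_i$. For fixed bounds, the second expression is linear in $n$. We make it logarithmic, with no assumption on the positions.

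**Theorem 8.** *Let*
$$B=\kappa\Big\lceil\frac{\ln(nM)}p\Big\rceil\Big(\frac{72}p+10\,\tau_{\max}\Big).$$
*Every Nash equilibrium $\boldsymbol d$ satisfies $SW(\boldsymbol d)\ge\sum_i\tau_i-B$ and loses at most $B/\tau_{\min}$ votes in expectation. In particular, for fixed bounds, $\mathit{PoA}^+=O(\log n)$ and $\mathit{PoA}=1+O(\log n/n)$.*

For a common tolerance $\tau\le1$, we have $B=O(p^{-2}\ln n)$ with an absolute constant. In this case, a single construction shows that Theorem 3, Proposition 7, and Theorem 8 are tight up to absolute constants.

**Theorem 9.** *Let $0<p\le1/2$ and $0<\tau\le1$. For every sufficiently large $k$, there is an instance with common voting probability $p$ and common tolerance $\tau$, together with a Nash equilibrium consisting of disjoint cycles of length $k$, such that:*

1. *the instance is $r$-dense for some $r$ with $q^k\ge r/(96p\tau)$;*
2. *there are at least $1/(12p\tau q^k)$ cycles;*
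3. *at least $\ln n/(24p^2\tau)$ votes are lost in expectation, and $\mathit{PoA}^+\ge\ln n/(26p^2)$.*

## 6 Conclusion

In a large, evenly spread electorate with fixed parameter bounds, cycles arise in every equilibrium, whether or not acceptance is mutual, and their length is logarithmic. For arbitrary positions, the same parameter bounds limit the expected loss to logarithmically many votes.

Several questions remain open. The constants in the two bounds of Theorem 5 differ, and we do not know the best constant in the upper bound. We do not know whether instances with random positions have an equilibrium with high probability. Finally, Theorem 2 and a weaker form of Theorem 3 hold in every metric space (see the remark after the proof of Theorem 3), whereas our upper bound on cycle length relies on the line.

## A Omitted Proofs

### Costs and Deviations

It is convenient to work with costs. A voter $i$ pays the distance to their ultimate delegate, or $\tau_i$ if their vote is lost. Let $c_i$ be the expected payment of $i$ *conditional on $i$ abstaining*. Then $\tau_i-u_i=q_ic_i$, so best responses minimize $c_i$. A self-loop has cost $\tau_i$, and hence $c_i\le\tau_i$ in every NE.

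Fix a profile. For voters $i,j$ and a point $z$, we use the following notation.

- $\ell_j$ is the probability that the vote of $j$ is lost.
- $f_j(z)$ is the expected distance from $z$ to the ultimate delegate of $j$, where a lost vote contributes $0$.
- $R(j,i)$ is the probability that all voters before $i$ on $\pi(j)$ abstain if $i\in\pi(j)$, and is $0$ otherwise.

The definitions and the triangle inequality give
$$q_jc_j=f_j(x_j)+\tau_j\ell_j,\qquad f_j(z')\le f_j(z)+(1-\ell_j)|z-z'|. \tag{1}$$
If $j$ belongs to a terminal set $C$, then $\ell_j=Q(C)$ and $c_j\ge\tau_jQ(C)$.

**Lemma 10.** *In a Nash equilibrium, all voters $i,j$ satisfy*
$$c_i\le f_j(x_i)+\tau_i\max\{\ell_j,R(j,i)\}. \tag{2}$$
*If $i$ and $j$ belong to a common $\alpha$-group, then*
$$c_i\le\operatorname{dist}(i,j)+(1-\alpha/2)\,c_j+\tau_iR(j,i). \tag{3}$$

*Proof.* Suppose that $i$ switches to $j$ and abstains. The vote of $i$ follows $\pi(j)$, cut off before $i$ if $i\in\pi(j)$. The expected distance payment is at most $f_j(x_i)$. The vote is lost with probability $R(j,i)$ if $i\in\pi(j)$, and with probability $\ell_j$ otherwise. This proves (2).

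Within an $\alpha$-group, (1) gives
$$f_j(x_i)+\tau_i\ell_j\le\operatorname{dist}(i,j)+(1+\alpha/2)\,q_jc_j .$$
Since $(1+\alpha/2)(1-\alpha)\le1-\alpha/2$, inequality (3) follows. ∎

**Lemma 11.** *Let $z$ be $(\alpha,r)$-covered by the group $S$, and put $\eta=6r/\alpha$. In every Nash equilibrium, some $j\in S$ satisfies*
$$c_j\le\eta\qquad\text{and}\qquad f_j(z)+\tau_j\ell_j\le\eta .$$

*Proof.* The first inequality implies the second, because (1) then gives $f_j(z)+\tau_j\ell_j\le r+(1-\alpha)\eta\le\eta$. Put $\beta=1-\alpha/2$.

Suppose that $S$ meets two different terminal sets. Among the members of $S$ in terminal sets, let $i$ have the largest cost. Choose $j\in S$ in another terminal set. Then $R(j,i)=0$, and (3) gives $c_i\le r+\beta c_i$. Thus $c_i\le2r/\alpha\le\eta$.

Otherwise, order $S$ as $s_1,\dots,s_m$ as follows. First list the members in a terminal set, if any, in reverse cyclic order. Then list the others by non-decreasing number of steps to their terminal set. If $s_{k+1}\in\pi(s_k)$, then $s_{k+1}$ belongs to the first part of the list. In that case, $\pi(s_k)$ visits $s_k,s_{k-1},\dots,s_1$ before $s_{k+1}$. Hence $R(s_k,s_{k+1})\le\beta^k$ for all $k<m$, and (3) yields
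$$c_{s_{k+1}}\le r+\beta c_{s_k}+\tau_S\beta^k .$$
Since $c_{s_1}\le\tau_S$, induction gives $c_{s_m}\le2r/\alpha+\tau_Sm\beta^{m-1}$.

Let $b=\sqrt\beta\le1-\alpha/4$. Then $mb^{m-1}\le\sum_{k=0}^{m-1}b^k\le4/\alpha$. By Definition 1, we also have $b^{m-1}\le\exp(-\alpha(m-1)/4)\le r/\tau_S$. Multiplying these two bounds shows that $c_{s_m}\le6r/\alpha$. ∎

### Proof of Theorem 1

Write $\delta=g_{\max}$. Implicit constants in this proof depend only on the four fixed bounds. Since $g_{\max}\ge g_{\min}$, the hypothesis gives $\delta\le\exp(-1/a)$. We can therefore make $\delta$ as small as we wish by choosing $a$ small. Also, $(n+1)\delta\ge1$.

Along any sequence of consecutive voters $j,j+1,\dots$, the expected distance from $j$ to the first casting voter (zero if there is none) is at most $\sum_{s\ge1}q^s\delta=q\delta/p$.

For $j\le i$, let $b_i(j)$ be the cost of $i$ when their vote follows the sequence $j,j+1,\dots,i-1$. In particular, $b_i(i)=\tau_i$. Put $\lambda(j,i)=\prod_{s=j}^{i-1}q_s$. Then
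$$b_i(j-1)=p_{j-1}\operatorname{dist}(i,j-1)+q_{j-1}b_i(j)\qquad(j>1), \tag{4}$$
$$b_i(j)\ge(1-\lambda(j,i))\operatorname{dist}(i,j)-q\delta/p+\lambda(j,i)\,\tau_i . \tag{5}$$
Let $e_i\le i$ minimize $b_i(\cdot)$, and write $b_i^*=b_i(e_i)$ and $e=e_n$. Define
$$d(i)=i+1\quad(i<n),\qquad d(n)=e .$$
This profile is computable in polynomial time. Delegating to $j\le i$ costs voter $i$ exactly $b_i(j)$, so voter $n$ plays a best response.

*Step 1: $\lambda(e_i,n)=O(\delta)$ for every $i$.* If $e_i=1$ or $\operatorname{dist}(i,e_i)>\tau_{\min}/2$, then $n-e_i=\Omega(1/\delta)$, and so $\lambda(e_i,n)\le q^{n-e_i}=O(\delta)$. Otherwise, (4) and the optimality of $e_i$ give
$$b_i^*\le\operatorname{dist}(i,e_i-1)\le\operatorname{dist}(i,e_i)+\delta .$$
Together with (5), this gives $\lambda(e_i,i)\big(\tau_i-\operatorname{dist}(i,e_i)\big)\le\delta/p$. Thus $\lambda(e_i,n)\le\lambda(e_i,i)\le2\delta/(p\tau_{\min})$.

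Since $\lambda(n,n)=1$, we have $e<n$ for small $\delta$. Hence $C=\{e,\dots,n\}$ is a cycle.

*Step 2: no voter $i<n$ gains by delegating to some $j\le i$.* Let $w=\operatorname{dist}(n,e)$. Using (5), the optimality of $e$, and the triangle inequality, with Step 1 bounding the loss probabilities, we get
$$w\le b_n^*+O(\delta)\le b_n(e_i)+O(\delta)\le b_i^*+(n-i)\delta+O(\delta).$$
When $i$ abstains, their vote visits $i+1,\dots,n$, followed by $e,\dots,i-1$ if $e<i$. The first part contributes at most $\delta/p$ to $c_i$, and the second at most $q^{n-i}w$. The vote is lost with probability at most $\lambda(e,n)/q_i=O(\delta)$. As $sq^s$ is bounded over $s\ge1$, it follows that
$$c_i\le q\,b_i^*+O(\delta). \tag{6}$$

Put $L=\ln(1/\delta)/\big(2\ln(1/(1-p_{\max}))\big)$. If $i-e_i\le L$, then $b_i^*\ge\tau_{\min}(1-p_{\max})^L=\tau_{\min}\sqrt\delta$. Otherwise, $b_i^*\ge p\operatorname{dist}(i,e_i)\ge pLg_{\min}=\Omega(\delta/a)$. For small enough $a$, the quantity $p\,b_i^*$ exceeds the error term in (6) in both cases. Therefore $c_i\le b_i^*$.

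*Step 3: no voter $i<n$ gains by delegating to some $j>i$.* Let $c(j)$ be the cost of this choice, so that $c(i+1)=c_i$. If $i<e<j$, the vote visits the same voters as under the choice $e$. The latter visits them by increasing distance from $i$, so $c(e)\le c(j)$. Thus, when $i<e$, we need only consider $i<j\le e$.

For each remaining choice $j$, the vote visits $j,\dots,n$ and then $m,\dots,i-1$, where $m=\min\{e,i\}$. Hence $c(j)$ is a convex combination of $b_i(m)\ge c_i$ and distances that are at least $\operatorname{dist}(i,j)$.

Suppose that a best such choice $j$ has $c(j)<c_i$. Then $j>i+1$ and $c(j)\ge\operatorname{dist}(i,j)$. But now
$$c(j-1)=p_{j-1}\operatorname{dist}(i,j-1)+q_{j-1}c(j)<c(j),$$
a contradiction. So $\boldsymbol d$ is an NE.

*Step 4: the length of $C$.* By (4) and the optimality of $e$,
$$w\le b_n(e+1)\le w-g_{\min}+\tau_{\max}\,q^{\,n-e-1}.$$
Since $n-e-1=|C|-2$, the claimed bound follows. ∎

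### Proof of Theorem 2

Let $v$ have a self-loop, so that $c_v=\tau_v$. Suppose that $x_v$ is $(\alpha,r)$-covered, and take $j$ and $\eta=6r/\alpha$ from Lemma 11. If $j=v$, then $\tau_v\le\eta$. If $j\ne v$, then both $\ell_j$ and $R(j,v)$ are at most $q_j\le1-\alpha$, and (2) gives $\tau_v\le\eta+(1-\alpha)\tau_v$. In either case $\tau_v\le6r/\alpha^2$. Thus $v$ is not surrounded.

The rest is the argument of Brill et al. If the component of $v$ has another vertex, then some $t\ne v$ delegates to $v$. Since $t$ does not prefer a self-loop, $\operatorname{dist}(t,v)\le\tau_t$. Since $v$ does not prefer delegating to $t$, we have $\operatorname{dist}(t,v)\ge\tau_v$, and general position makes this inequality strict. Thus $v$ is not reciprocal either. Under the hypothesis, the terminal set of every component with more than one vertex is therefore a cycle. ∎

### Proof of Theorem 3

The main step is the following lemma, which places no bounds on the voters' parameters.

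**Lemma 12.** *Consider a Nash equilibrium and numbers $\eta,\varepsilon>0$. Suppose that for every $z\in[0,1]$ there is a voter $j$ with $f_j(z)\le\eta$ and $\ell_j\le\varepsilon$. Then every terminal set $C$ contains a voter $v$ with*
$$\tau_v\big(Q(C)-2\varepsilon\big)\le3\eta .$$

*Proof.* Call such a voter $j$ *good for $z$*. Write $Q=Q(C)$, and assume for contradiction that
$$\tau_v(Q-2\varepsilon)>3\eta\qquad\text{for all }v\in C. \tag{7}$$
In particular, $Q>2\varepsilon$.

Take any $v\in C$, and let $j$ be good for $x_v$. If $v\in\pi(j)$, then all voters from $v$ onward on $\pi(j)$ belong to $C$, so $\ell_j\ge R(j,v)\,Q$. Hence $\max\{\ell_j,R(j,v)\}\le\varepsilon/Q$, whether or not $v\in\pi(j)$. By (2),
$$Q\,c_v\le\eta+\tau_v\varepsilon . \tag{8}$$

Suppose first that $C$ is an entire component. As $\ell_j<Q$, the voter $j$ lies outside $C$, and so $R(j,v)=0$. Then (2) gives $\tau_vQ\le c_v\le\eta+\tau_v\varepsilon$, contradicting (7).

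We may therefore choose $t\notin C$ with $d(t)\in C$. Now let $v$ be the member of $C$ with $d(v)=d(t)$, and put $\Delta=\operatorname{dist}(v,t)$. For a possibly empty sequence $P$, we have
$$\pi(v)=(v,P),\qquad\pi(t)=(t,P,v).$$
Let $A$ be the expected distance from $v$ to the first casting voter of $P$, counted as $0$ if there is none. Then
$$c_v=A+\frac{\tau_vQ}{q_v},\qquad c_t\ge(1-Q)\Delta-A+Q\tau_t . \tag{9}$$
The second relation follows by applying $\operatorname{dist}(t,y)\ge\Delta-\operatorname{dist}(v,y)$ to the first casting voter $y$ of $(P,v)$. Moreover, switching to $t$ would cost $v$ exactly $p_t\Delta+q_tc_v$. Since this switch is not profitable, $c_v\le\Delta$.

By (7), there is a number $s$ with
$$A+2\eta+\tau_v\varepsilon<s<A+\tau_v(Q-\varepsilon)-\eta . \tag{10}$$
Then $0<s<c_v\le\Delta$. Let $z$ be the point between $x_v$ and $x_t$ at distance $s$ from $x_v$, and now let $j$ be good for $z$.

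*Case 1: $t\in\pi(j)$.* The path $\pi(j)$ ends with $(t,P,v)$, so $R(j,v)=\ell_j/q_v\le\varepsilon/q_v$. By (1), (2), and (10),
$$c_v\le\eta+s+\frac{\tau_v\varepsilon}{q_v}<A+\tau_v(Q-\varepsilon)+\frac{\tau_v\varepsilon}{q_v}\le A+\frac{\tau_vQ}{q_v}=c_v,$$
a contradiction.

*Case 2: $t\notin\pi(j)$.* Define the affine function $\varphi(\lambda)=(1-\lambda)(\Delta-s)+\lambda\tau_t$. By (1) and (2), we have $c_t\le\varphi(\ell_j)+\eta$. We also have $c_t\le\tau_t=\varphi(1)$. Since $\ell_j\le Q\le1$, these two bounds imply
$$c_t\le\varphi(Q)+\eta .$$
On the other hand, (8) and (10) give
$$(1-Q)s\ge s-Qc_v\ge s-\eta-\tau_v\varepsilon>A+\eta .$$
Substituting this into (9) yields $c_t>\varphi(Q)+\eta$, a contradiction. ∎

In an $r$-dense instance, Lemma 11 provides the hypothesis of Lemma 12 with $\eta=6r/p$ and $\varepsilon=\eta/\tau_{\min}$. Thus $Q(C)\le5\eta/\tau_{\min}=30r/(p\tau_{\min})$. The bound on $|C|$ follows from $Q(C)\ge(1-p_{\max})^{|C|}$. ∎

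**Remark.** In a general metric space, replace "interval of length $r$" in Definition 1 by "set of diameter at most $r$". The proofs of Lemmas 10 and 11, Theorem 2, and inequality (8) remain valid, and the derivation of (8) does not use (7). If the position of some $v\in C$ is $(p,r)$-covered, then (8) and $c_v\ge\tau_vQ(C)$ give $Q(C)^2\le12r/(p\tau_{\min})$. This is half of the length bound of Theorem 3.

### Proof of Theorem 4

Put $g=g_{\min}$, $\xi=g/5$, and $h=\lceil p^{-1}\ln(5M/g)\rceil$. Then $Mq^h\le\xi$.

Let $i,j\in C$. The path $\pi(d(i))$ ends with $i$, who contributes distance zero to $f_{d(i)}(x_i)$. Hence $f_{d(i)}(x_i)\le c_i$. Together with (2), this gives
$$f_{d(i)}(x_i)\le c_i\le f_j(x_i)+\xi\qquad\text{if $i$ is not among the first $h$ voters of $\pi(j)$.} \tag{11}$$

Sort $C$ by position. Let $z$ be the midpoint between its $\lfloor|C|/2\rfloor$-th voter and the next one. Each side of $z$ contains at least $\lfloor|C|/2\rfloor$ members of $C$, all at distance at least $g/2$ from $z$. A *run* is a maximal sequence of consecutive voters along the cycle that lie on the same side of $z$. We show that all runs on one side are short, and that few of them can be far apart along the cycle.

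*Step 1: on one side of $z$, every run has at most $h$ voters.* Suppose that there are a right run and a left run, each with more than $h$ voters. Let $i$ be the voter just before the right run, and $j$ the voter just before the left run. Then $x_i<z<x_j$.

Each of the first $h$ voters of $\pi(d(j))$ delegates to someone left of $z$, whereas $i$ does not. So $i$ is not among them. Likewise, $j$ is not among the first $h$ voters of $\pi(d(i))$. Applying (11) twice gives
$$\big[f_{d(i)}(x_i)-f_{d(i)}(x_j)\big]-\big[f_{d(j)}(x_i)-f_{d(j)}(x_j)\big]\le2\xi . \tag{12}$$

Define
$$\psi(y)=|y-x_i|-|y-x_j|-\big(|z-x_i|-|z-x_j|\big).$$
This function is non-decreasing, vanishes at $z$, and has slope $2$ on $[x_i,x_j]$. It is therefore at least $g$ at members of $C$ right of $z$, and at most $-g$ at members of $C$ left of $z$. Also, $|\psi|\le2$ on $[0,1]$.

Evaluate $\psi$ at the position of the ultimate delegate, counting a lost vote as $0$. For the vote of $d(i)$, the expectation is at least $(1-q^h)g-2q^h\ge g-3\xi$. For the vote of $d(j)$, it is at most $-(g-3\xi)$. Both votes are lost with probability $Q(C)$, so the constant term of $\psi$ cancels in the difference of these expectations. That difference is thus the left side of (12). We obtain $g\le4\xi$, a contradiction.

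By symmetry, assume from now on that every right run has at most $h$ voters. Choose an inclusion-maximal set $\{j_1,\dots,j_K\}$ of first voters of right runs that are pairwise more than $h$ steps apart, in both directions along the cycle.

*Step 2: $K\le3.4/p^2$.* We may assume $K\ge3$. Then $|C|>h$, so $Q(C)\le\xi$. Number the chosen voters so that their positions $y_k=x_{j_k}$ increase. Put $w=y_K-y_1$ and $b_k=f_{j_k}(y_k)$. For $k\ne l$, (1) and (11) give
$$b_k\le q\,c_{j_k}\le q\big(b_l+|y_k-y_l|+\xi\big). \tag{13}$$

Let $i$ be the predecessor of $j_K$ on the cycle. Then $x_i<z<y_1$, and $i$ is not among the first $h$ voters of $\pi(j_1)$. By the triangle inequality and (11),
$$(1-Q(C))(y_K-x_i)-b_K\le f_{j_K}(x_i)\le f_{j_1}(x_i)+\xi\le y_1-x_i+b_1+\xi .$$
Hence $w\le b_1+b_K+2\xi$. For $1<k<K$, two applications of (13) give $b_1+b_K\le q(2b_k+w+2\xi)$. Consequently,
$$pw\le2b_k+4\xi\qquad(1<k<K). \tag{14}$$

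Choose $l$ so that $\gamma=y_{l+1}-y_l$ is smallest. Then $5\xi\le\gamma\le w/(K-1)$. By (13), $\max\{b_l,b_{l+1}\}\le q(\gamma+\xi)/p$. At least one of $l$ and $l+1$ lies strictly between $1$ and $K$, so (14) yields
$$p(K-1)\gamma\le\frac{2q(\gamma+\xi)}p+4\xi\le\frac{2.4q+0.8p}p\,\gamma\le\frac{2.4}p\,\gamma .$$
Thus $K\le1+2.4/p^2\le3.4/p^2$.

*Step 3: counting.* By maximality, every right run starts within $h$ steps of some $j_k$. Each member of $C$ right of $z$ therefore has an offset between $-h$ and $2h-1$ from some $j_k$ along the cycle. So $\lfloor|C|/2\rfloor\le3hK$, and $|C|\le6hK+1\le22h/p^2$. ∎

### Proof of Theorem 5

We first pass from gaps to density. Put
$$m=\Big\lceil1+\frac4p\ln\frac M{g_{\max}}\Big\rceil,\qquad r=2\kappa m\,g_{\max},$$
and suppose that $r\le1$. Every open subinterval of $[0,1]$ of length $2g_{\max}$ contains a voter. Hence every subinterval of length $r$ contains at least $\kappa m$ voters, and so contains a $p$-group of size $m$. Since $r\ge g_{\max}$, the instance is $r$-dense.

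Now suppose that $g_{\max}=O(\ln n/n)$ and $g_{\min}\ge n^{-3}$. Then $r=O(\ln^2n/n)$. For large $n$, every voter is surrounded, so Theorem 2 excludes self-loops. Every component thus has exactly one cycle, and Theorems 3 and 4 give the bounds in property 2.

For $\Gamma$-evenly spread instances, both gap parameters are $\Theta(1/n)$, so this argument applies. Theorem 1 also applies for large $n$, and gives properties 1 and 3.

For uniformly random positions, union bounds give
$$\Pr[g_{\max}>3\ln n/n]\le(n+1)(1-3\ln n/n)^n=o(1),\qquad\Pr[g_{\min}<n^{-3}]\le1/n .$$
These events depend only on the positions, which proves the last statement. ∎

### Proof of Corollary 6

Call a voter $j$ *regular* if $p_j\ge1/2$ and $\tau_j\ge4/5$. Each voter is regular with probability $1/10$, and any non-empty set of regular voters is a $\frac12$-group.

Divide $[0,1]$ into $\lfloor n/(200\ln n)\rfloor$ intervals of equal length $r=\Theta(\ln n/n)$. The number of regular voters in each interval is binomial with mean at least $20\ln n$. By the Chernoff bound, it is below $10\ln n$ with probability at most $n^{-5/2}$. For large $n$, we have $10\ln n\ge1+8\ln(1/r)$. Hence, with probability $1-o(1)$, every point is $(\frac12,r)$-covered by regular voters.

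By Theorem 2, only voters with tolerance at most $24r$ can then have a self-loop. Their number is binomial with mean $24rn=\Theta(\ln n)$, and so is $O(\ln n)$ with probability $1-o(1)$.

Finally, Lemmas 11 and 12 apply with $\eta=12r$ and $\varepsilon=15r$. Every cycle $C$ thus has a member $v$ with $\tau_vQ(C)\le3\eta+2\varepsilon=66r$. ∎

### Proof of Proposition 7

Let $i$ and $j$ belong to the same $p$-group and to different terminal sets. Then $R(i,j)=R(j,i)=0$. Applying (3) to the voter with the larger cost gives
$$\max\{c_i,c_j\}\le\frac2p\operatorname{dist}(i,j). \tag{15}$$
Partition $V$ into at most $\kappa$ many $p$-groups. Choose one voter from each terminal set with failure probability at least $\theta$. Each chosen voter has cost at least $\tau_{\min}\theta$. By (15), chosen voters in the same group are at distance at least $p\tau_{\min}\theta/2$. Each group therefore contains at most $1+2/(p\tau_{\min}\theta)$ of them. ∎

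### Proof of Theorem 8

Put $h=\lceil p^{-1}\ln(nM)\rceil$, so that $\tau_{\max}q^h\le1/n$. Call a terminal set *short* if it has fewer than $2h$ members. Partition $V$ into at most $\kappa$ many $p$-groups. We bound the total cost of one group $U$.

*Voters in short terminal sets.* From each short terminal set $C$ that meets $U$, choose a member of $C\cap U$ with the largest cost. Sort these representatives by position. By (15), the cost of each one except the last is at most $2/p$ times its distance to the next. Their costs thus sum to at most $2/p+\tau_{\max}$. The members of $U$ in short terminal sets therefore have total cost at most $2h(2/p+\tau_{\max})$.

*The remaining voters.* Let $i\ne j$ be two remaining members of $U$. If $R(i,j)$ and $R(j,i)$ are both positive, then $i$ and $j$ lie on a common cycle with at least $2h$ members. In every case, therefore, one of these two numbers is at most $q^h$. After exchanging $i$ and $j$ if necessary, (3) gives
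$$c_i\le\operatorname{dist}(i,j)+(1-p/2)\,c_j+1/n . \tag{16}$$

Voters with cost below $8/(pn)$ contribute at most $8/p$ in total. Divide the others into levels according to the interval $[\gamma,(1+p/4)\gamma)$ that contains their cost, where
$$\gamma=\frac8{pn}(1+p/4)^k,\qquad k=0,1,2,\dots$$
A non-empty level has $\gamma\le\tau_{\max}$. Since $\ln(1+p/4)\ge p/5$, there are at most $5h+1\le6h$ non-empty levels.

For two voters in the same level, (16) and $(1-p/2)(1+p/4)\le1-p/4$ give
$$\operatorname{dist}(i,j)\ge p\gamma/4-1/n\ge p\gamma/8 .$$
The level thus has at most $1+8/(p\gamma)$ voters, whose total cost is at most $\frac54(\tau_{\max}+8/p)$.

Adding all contributions,
$$\sum_{i\in U}c_i\le2h\Big(\frac2p+\tau_{\max}\Big)+\frac8p+\frac{15h}2\Big(\tau_{\max}+\frac8p\Big)\le h\Big(\frac{72}p+10\tau_{\max}\Big).$$
Summing over the groups gives $\sum_i(\tau_i-u_i)=\sum_iq_ic_i\le B$. By (1), the expected number of lost votes is $\sum_i\ell_i\le B/\tau_{\min}$. No profile has welfare above $\sum_i\tau_i$, and this sum is at least $n\tau_{\min}$. The bounds on the Price of Anarchy follow. ∎

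### Proof of Theorem 9

Put $w=\tau pq^{k-1}$, $N=\lfloor1/(5w)\rfloor$, and $\delta=1/N$. For large $k$, we have $5w\le\delta\le6w$, $N\ge8$, and $q^k\le1/2$. For each $s=0,\dots,N-1$, place a block of $k$ voters in the open interval $(s\delta,s\delta+w)$, keeping the instance in general position. Thus $n=Nk$. Let each block form a cycle.

*This profile is an NE.* Every voter has cost less than $w+\tau q^{k-1}$. After a deviation within their own block, including to a self-loop, their vote can reach at most $k-2$ other voters. The cost is then at least
$$\tau q^{k-2}=\tau pq^{k-2}+\tau q^{k-1}\ge w+\tau q^{k-1}.$$
Every other block is at distance at least $4w$. Delegating into it costs at least
$$(1-q^k)\,4w+\tau q^k\ge2w+\tau q^k=w+\tau q^{k-1}.$$

*Properties 1 and 2.* Let $r=8\delta$. Every point of $[0,1]$ lies in an interval of length $r$ that contains eight blocks. Since $p\le1/2$, we have $\ln(1/q)\le1.4p$. Hence, for large $k$,
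$$1+\frac4p\ln\frac\tau r\le1+\frac4p\ln\frac1p+5.6k\le8k .$$
So the instance is $r$-dense. As $q\ge1/2$, we have $w\le2p\tau q^k$. It follows that $r\le48w\le96p\tau q^k$ and $N\ge1/(6w)\ge1/(12p\tau q^k)$.

*Property 3.* For large $k$,
$$\ln n\le\ln k+\ln\frac1{p\tau}+1.4pk\le2pk .$$
The expected number of lost votes is
$$Nkq^k\ge\frac k{12p\tau}\ge\frac{\ln n}{24p^2\tau}.$$
In particular, this equilibrium has welfare at most $n\tau-k/(12p)$.

For comparison, let the rightmost voter have a self-loop and let everyone else delegate to their right neighbor. In expectation, at most $\sum_{s\ge1}q^s\le1/p$ votes cross each gap between neighbors, and at most $1/p$ votes are lost. The gaps have total length at most $1$ and $\tau\le1$, so this profile has welfare at least $n\tau-2/p$. For large $k$, we conclude that
$$\mathit{PoA}^+\ge\frac k{12p}-\frac2p\ge\frac k{13p}\ge\frac{\ln n}{26p^2}.$$
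∎
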